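# The Exact Price of Clusterability in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) trains one model for each of $K$ unknown groups of clients. Ma et al. proposed to grade a group by its *clusterability* $B$: the deviation of its members' gradients, relative to the norm of their mean. We show that $B$ alone determines how hard it is to train the hidden groups. A randomly reweighted form of FedAvg reaches an $\epsilon$-stationary point of every group after $\tilde O(K^{1+B^2}/\epsilon^2)$ rounds. It needs no separation, warm start or convexity, and the bound is independent of the dimension and the number of clients. The exponent is optimal among all randomized first-order algorithms, even for convex losses. When deviations are measured in mean square, the optimal exponent is $1+B^2$ for every $B\ge0$. When they are measured at the worst client, as in the original definition, it equals $1$ for $B<1$ and $1+B^2$ for $B>1$.

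## 1 Introduction

FL [2] trains models on data that stay with the clients. When the clients form groups with different data distributions, one shared model serves them poorly. Clustered FL therefore keeps $K$ models and learns which client should use which [3, 4, 5, 6].

Ma, Long, Zhou, Jiang and Zhang [1] argued that the theory of clustered FL should rest on a measure of how clusterable the clients are. They introduced such a measure, $B$, and used it to analyze their weighted method WeCFL. Their analysis concerns the clusters that the algorithm happens to form, so it does not say whether good clusters are found when they exist. Their rate [1, Theorem 6.9] also requires the target squared gradient norm to exceed $BU^2$, where $U$ bounds the gradients. It therefore gives no information when $B\ge1$.

This leaves a basic question. Suppose we know only that the clients *can* be split into $K$ groups of clusterability $B$. Can those groups be trained, and at what cost? We determine the cost up to a factor $K^{o(1)}$. This paper makes four contributions.

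- We give an algorithm, **Re**weighted **C**lustered **FL** (ReCFL). One run finds an approximate stationary point of any given cluster of weight $\alpha$ with probability at least $\alpha^{1+B^2}/5$. The other clients need no cluster structure.
- We obtain an $O(1/T)$ rate for the squared gradient of every hidden cluster. For convex losses, we obtain convergence to the global optimum.
- We prove an unconditional lower bound with the same exponent $1+B^2$. It holds even if the algorithm may return $K^{1+c}$ models, for a small $c>0$, and only has to serve a constant fraction of the clients.
- We show that the optimal exponent for the worst-client measure jumps from $1$ to $2$ as $B$ crosses $1$.

Section 2 reviews related work and Section 3 explains the idea. Sections 4 and 5 give the problem and the algorithm. Sections 6 and 7 state the upper and lower bounds, which are proved in the appendices.

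## 2 Related Work

### 2.1 Clustered FL with non-IID data

IFCA [3] and HypCluster [4] assign clients by loss, while FeSEM [5] and WeCFL [1] assign them by distance in parameter space. Alternating methods of this kind can get stuck; see [8, 10] for examples. Sattler et al. [6] split the clients according to their gradients at a stationary point of the average loss. We borrow their idea of comparing gradients only at such points.

### 2.2 Convergence analysis of clustered FL

Guarantees for the hidden clusters have required more than clusterability. IFCA assumes strong convexity, separation and a warm start [3]. Su et al. [7] remove the warm start for separated mixed linear regression.

The closest work is by Werner et al. [8]. They allow nonconvex losses and assume the worst-client form of clusterability (their Assumption 4). They also assume separation between clusters (their Assumption 5) and keep one model per client. Their goal is a statistical speedup, which we do not study.

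Ding et al. [9] obtain an $O((\beta/\mu)^2\log K)$ approximation when every client's loss is $\beta$-smooth and $\mu$-strongly convex. Without strong convexity, their guarantee concerns the algorithm's own clusters. Charikar et al. [14] learn from an unknown fraction of good convex losses, with an error governed by an additive dissimilarity. One can also guess a sample of cluster members, as in $k$-means approximation schemes [15], and run SGD on it. The exponent of $K$ is then the number of SGD steps, which grows like $1/\epsilon^2$.

For one known cluster, mean-square clusterability is the strong growth condition [11] with constant $1+B^2$. Versions of it are used in FedProx [12] and SCAFFOLD [13].

### 2.3 Sources of the techniques

Our weight update is a discrete step of Eldan's stochastic localization [16], in the Bayesian form of [17]. Our potential resembles those in heat-flow proofs of Brascamp–Lieb inequalities [18]. The lower bound hides vertices just outside a ball, as in oracle lower bounds for convex bodies [19], and indexes clients by partial assignments, as in [20]. To our knowledge, the connection of these tools to clusterability and the resulting exponent are new.

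## 3 A New Perspective for Clusterability

A method that relies only on clusterability faces three challenges.

- Challenge 1: Two members of a cluster may have orthogonal or opposite gradients. What distinguishes the cluster?
- Challenge 2: The distinguishing direction is unknown. How can it be used?
- Challenge 3: Training takes many steps. How can we avoid paying for a guess at each one?

For Challenge 1, we treat the **client weights as the variables** and train one model on the weighted loss. At a stationary point the weighted mean gradient is zero. A cluster that is not yet trained has a nonzero mean gradient, so it differs from the weighted population on average.

For Challenge 2, we tilt the weights in a **random Gaussian direction**. Heuristically, let $dw_i=w_i\langle g_i,dW\rangle$, where $g_i$ is the gradient of Client $i$ and $W$ is a Brownian motion. Let $\pi$ be the distribution of a hidden cluster and put $\Phi=\exp(-p\,\mathrm{KL}(\pi\|w))\le1$. By Itô's formula, the drift of $\Phi$ is
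$$\tfrac p2\,\Phi\,\big(p\|\mathbb E_\pi g_i\|^2-\mathbb E_\pi\|g_i\|^2\big).$$
For $p=1+B^2$, nonnegativity of this drift is exactly mean-square clusterability. The initial value of $\Phi$ is $\alpha^p$, where $\alpha$ is the weight of the cluster. This suggests a success probability of $\alpha^{1+B^2}$.

For Challenge 3, the weights form a **martingale**. In expectation, reweighting does not undo the progress of training, and training leaves $\Phi$ unchanged.

The proofs carry out this plan in discrete time and do not rely on the heuristic.

## 4 Problem Formulation

| Notation | Definition |
|---|---|
| $l_i:\mathbb R^d\to[0,\infty)$ | Loss of Client $i\in\{1,\dots,m\}$ |
| $\lambda_i>0$ | Weight of Client $i$, with $\sum_i\lambda_i=1$ |
| $\lambda(S)$ | Total weight of a nonempty set $S$ of clients |
| $\pi_i=\lambda_i/\lambda(S)$ | Weight of Client $i$ within $S$ |
| $\mathcal L_S=\sum_{i\in S}\pi_il_i$ | Loss of $S$ |
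| $x_0$ | Arbitrary initial model |
| $\Delta=\sum_i\lambda_il_i(x_0)$ | Initial loss |
| $\mathcal R=\sum_i\lambda_i\min_kl_i(\Omega_k)$ | Clustered FL objective of models $\{\Omega_k\}$ |

**Assumption 4.1** (Smoothness and bounded gradients). Each $\nabla l_i$ is $\beta$-Lipschitz and satisfies $\|\nabla l_i\|\le U$.

This assumption is in force throughout. Unmarked norms are Euclidean.

**Definition 4.2** (Clusterability). Let $B,\epsilon\ge0$. A set $S$ is *$(B,\epsilon)$-clusterable* if, for every $x$,
$$\Big(\sum_{i\in S}\pi_i\|\nabla l_i(x)-\nabla\mathcal L_S(x)\|^2\Big)^{1/2}\le B\max\{\|\nabla\mathcal L_S(x)\|,\epsilon\}.\tag{1}$$
It is *uniformly* $(B,\epsilon)$-clusterable if (1) holds with $\max_{i\in S}\|\nabla l_i(x)-\nabla\mathcal L_S(x)\|$ on the left.

The uniform version with $\epsilon=0$ is the measure of [1, Definition 6.4], evaluated at a common model. It implies (1) for every $\epsilon$.

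The floor $\epsilon$ allows additive heterogeneity. If the gradient variance within $S$ is at most $B_0^2\|\nabla\mathcal L_S\|^2+\zeta^2$, then (1) holds with $B^2=B_0^2+\zeta^2/\epsilon^2$.

**Definition 4.3** (Task and cost). For $\epsilon>0$, a *$(K,B,\epsilon)$-instance* has an unknown partition of the clients into $K$ sets, each $(B,\epsilon)$-clusterable and of weight at least $1/(2K)$. A model $x$ *serves* Client $i$ if $\|\nabla l_i(x)\|\le10(1+B)\epsilon$. An algorithm *solves* the instance if, with probability at least $2/3$, it returns at most $K$ models that together serve at least half of the weight.

The algorithm knows $\lambda,K,B,\epsilon,\beta,U,\Delta$. A *query* sends a model to all clients and receives all their loss values and gradients. Returned models count as queries.

The task is deliberately modest, which strengthens the lower bound. Our upper bounds achieve more.

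**Definition 4.4** (Optimal exponent). Put $\kappa=2+(U^2+\beta\Delta)/\epsilon^2$. Let $\mathfrak e(B)$ be the infimum of all $\gamma$ such that some randomized algorithm solves every $(K,B,\epsilon)$-instance within $CK^\gamma\kappa^C$ queries, for a constant $C=C(B,\gamma)$. Define $\mathfrak e_{\rm unif}(B)$ in the same way for uniformly clusterable partitions.

## 5 Methodology

Let $\alpha\in(0,1]$ be a lower bound on the weight of the clusters of interest, and let $\epsilon>0$. Set
$$\Lambda=\ln\frac e\alpha,\qquad p=1+B^2+\frac1\Lambda,\qquad\theta=\frac1{16p\Lambda},$$
$$\tau=\theta\epsilon,\qquad\eta=\frac\theta{pU^2},\qquad N=\Big\lceil\frac{\Lambda U^2}{\tau^2}\Big\rceil .$$

Exact gradients are not needed. At a model $x$, Client $i$ may report any vector $g_i$, possibly depending on the past, such that
$$\|g_i-\nabla l_i(x)\|\le\tau/4,\qquad\|g_i\|\le U.\tag{2}$$

> **Algorithm 1: One run of ReCFL**
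>
> **Initialize:** $x=x_0$ and $w=\lambda$.
>
> **Repeat** until $N$ models have been recorded:
>
> 1. **Distribution step.** Send $x$ to the clients, collect the reports $g_i$, and put $g_w=\sum_iw_ig_i$.
> 2. **Aggregation step,** if $\|g_w\|>\tau$. Set $x\leftarrow x-g_w/\beta$.
> 3. **Reweighting step,** otherwise. Record $x$. Draw a client $J\sim w$ and then $y\sim\mathcal N(g_J,\eta^{-1}I_d)$. Set
> $$w_i\leftarrow\frac{w_i\exp(-\eta\|y-g_i\|^2/2)}{\sum_jw_j\exp(-\eta\|y-g_j\|^2/2)}.$$
>
> **Output:** the recorded models.

In terms of the local models $\omega_i=x-g_i/\beta$, aggregation is the FedAvg step $x\leftarrow\sum_iw_i\omega_i$. Reweighting is a soft assignment by Euclidean distance to a noisy copy of $\omega_J$. Thus ReCFL keeps the client representation and the distance used in [1]. A round costs the server $O(md)$ operations.

Condition (2) covers $Q$ local gradient steps of size at most $\tau/(4\beta QU)$, if the client reports its average gradient along those steps. It also covers sufficiently accurate mini-batch estimates, projected onto the ball of radius $U$.

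## 6 Convergence Analysis

### 6.1 Convergence to a hidden cluster

**Theorem 6.1** (One run of ReCFL). *A run takes at most $N+4\beta\Delta/\tau^2$ rounds in expectation. For every $(B,\epsilon)$-clusterable set $S$ with $\lambda(S)\ge\alpha$,*
$$\Pr\big[\text{some recorded }x\text{ has }\|\nabla\mathcal L_S(x)\|\le\epsilon\big]\ge\tfrac15\,\alpha^{1+B^2}.$$

**Theorem 6.2** (Convergence rate of ReCFL). *Let $S_1,\dots,S_K$ be $(B,\epsilon)$-clusterable sets of weight at least $\alpha$, and let $0<\delta\le1/2$. Perform $\lceil5\alpha^{-(1+B^2)}\ln(K/\delta)\rceil$ runs. With probability at least $1-\delta$, every $k$ has a recorded model $\Omega_k$ with $\|\nabla\mathcal L_{S_k}(\Omega_k)\|\le\epsilon$. The expected total number of rounds is*
$$O\Big(\alpha^{-(1+B^2)}\,(1+B^2)^2\Lambda^3\ln\frac K\delta\cdot\kappa\Big).\tag{3}$$

**Remark 6.3.** The sets may overlap and need not cover the clients. If they are $(B,0)$-clusterable, then $\epsilon$ can be arbitrarily small. The squared gradient then decays as $O(1/T)$ in the round budget $T$, with no error floor for any $B$.

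### 6.2 Convergence analysis of $\mathcal R$

**Theorem 6.4** (Global optimality for convex losses). *In Theorem 6.2, suppose that the losses are convex, the sets partition the clients, and $\epsilon<U$. Suppose also that each $\mathcal L_{S_k}$ has a minimizer within a known distance $D>0$ of $x_0$.*

*Run ReCFL with the common penalty of Appendix A.3. Its expected cost is (3), with $\beta+U/D$ in place of $\beta$. With probability at least $1-\delta$, it records $K$ models satisfying*
$$\mathcal R\le\sum_k\lambda(S_k)\min\mathcal L_{S_k}+5D\epsilon\sqrt{2+B^2\Lambda}.\tag{4}$$
*If the sets are $(B,0)$-clusterable, the sum in (4) is the global minimum of $\mathcal R$.*

*Given the loss values at the recorded models, the server can select such $K$ models by exhaustive search, without further queries. For $0<\epsilon'<\Delta$, it can select in polynomial time $1+\lceil K\ln(\Delta/\epsilon')\rceil$ models that satisfy (4) up to an additional $\epsilon'$.*

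## 7 Optimality Analysis

### 7.1 Lower bound

**Theorem 7.1** (Lower bound). *Fix $B>0$ and $1<\gamma<1+B^2$. There is $c>0$ such that, for all large $K$, some family of $(K,B,\epsilon)$-instances has the following properties.*

1. *The losses are convex, the clients have equal weights, and $\min\mathcal R=0$.*
2. *The dimension is $n=O(\log K)$, the number of clients is $K^{O(1)}$, and $\kappa=(\log K)^{O(1)}$.*
3. *Consider any randomized algorithm that makes at most $K^\gamma$ queries and returns at most $K^{1+c}$ models. On some instance of the family, the clients that are served, or have loss below $1/(2n^2)$ at a returned model, have expected total weight $o(1)$ as $K\to\infty$.*

*The clusters can be taken $(B,0)$-clusterable. If $B>1$, they can instead be taken uniformly $(B,\epsilon)$-clusterable.*

The theorem applies to WeCFL, FeSEM and IFCA, with each model at which a loss or gradient is evaluated counted as one query. If convexity is dropped, the uniform case also holds without the floor $\epsilon$ in (1); see Remark B.4.

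### 7.2 The optimal exponent

**Theorem 7.2** (Exact price of clusterability).
$$\mathfrak e(B)=1+B^2\quad(B\ge0),\qquad\qquad\mathfrak e_{\rm unif}(B)=\begin{cases}1,&0\le B<1,\\1+B^2,&B>1.\end{cases}$$

**Remark 7.3.** For uniform clusterability below $1$, a stationary point of one member is a stationary point of its whole cluster. It is then enough to guess one member. Above $1$ this implication fails, and the worst-client condition gives no better exponent than the mean-square condition.

## 8 Conclusion

Clusterability alone suffices for global convergence in clustered FL, and the optimal cost of not knowing the clusters is $K^{1+B^2+o(1)}$ queries. Random reweighting attains this cost. Two points remain open. At $B=1$ we show only that $1\le\mathfrak e_{\rm unif}(1)\le2$. Also, a query involves all clients, so the exact exponent for the number of individual gradient evaluations is not determined here.

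## References

1. J. Ma, G. Long, T. Zhou, J. Jiang, C. Zhang. On the convergence of clustered federated learning. arXiv:2202.06187.
2. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
4. Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619.
5. M. Xie et al. Multi-center federated learning. arXiv:2005.01026.
6. F. Sattler, K.-R. Müller, W. Samek. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. IEEE TNNLS, 2021.
7. L. Su, J. Xu, P. Yang. Global convergence of federated learning for mixed regression. NeurIPS, 2022.
8. M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. arXiv:2306.08393.
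9. L. Ding, Z. Chen, X. Wang, W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070.
10. P. Sinha, S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565.
11. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
12. T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
13. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
14. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
15. M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.
16. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
17. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
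18. J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: Finiteness, structure and extremals. GAFA, 2008.
19. A. Brieden et al. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
20. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. JACM, 1996.
21. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

## Appendix A: Proof of Convergence Analysis

### A.1 Proof of Theorem 6.1

Consider a reweighting step, and condition on the past and the current reports. Let $\mathsf G=\mathcal N(0,\eta^{-1}I_d)$ and define
$$\ell_i(y)=\exp\big(\eta\langle g_i,y\rangle-\eta\|g_i\|^2/2\big),\qquad Z(y)=\sum_iw_i\ell_i(y).$$
The vector $y$ has density $Z$ with respect to $\mathsf G$. The new weights are $w_i'=w_i\ell_i(y)/Z(y)$.

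**Lemma A.1.** *The expected number of aggregation steps in a run is at most $4\beta\Delta/\tau^2$.*

*Proof.* Let $F_w=\sum_iw_il_i$. In a reweighting step, $\mathbb Ew_i'=w_i\int\ell_i\,d\mathsf G=w_i$. So $F_w(x)$ is unchanged in expectation.

In an aggregation step, (2) gives $\|g_w-\nabla F_w(x)\|\le\tau/4\le\|g_w\|/4$. By smoothness,
$$F_w(x-g_w/\beta)\le F_w(x)-\frac{3\|g_w\|^2}{4\beta}+\frac{\|g_w\|^2}{2\beta}\le F_w(x)-\frac{\tau^2}{4\beta}.$$
Hence $F_w(x)$, plus $\tau^2/(4\beta)$ times the number of aggregation steps so far, is a supermartingale. It starts at $\Delta$, and $F_w\ge0$. Monotone convergence gives the claim. ∎

Fix $S$ as in the theorem and define
$$\Phi(w)=\prod_{i\in S}(w_i/\pi_i)^{p\pi_i},\qquad\Gamma=p\tau^2/U^2.$$
By the weighted AM–GM inequality, $\Phi(w)\le(\sum_{i\in S}w_i)^p\le1$. Initially, $\Phi(\lambda)=\lambda(S)^p\ge\alpha^p$.

**Lemma A.2.** *If a reweighting step occurs at a model with $\|\nabla\mathcal L_S(x)\|>\epsilon$, then $\mathbb E\,\Phi(w')\ge e^\Gamma\Phi(w)$.*

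*Proof.* Put $\bar g=\sum_{i\in S}\pi_ig_i$ and $\mathsf v=\sum_{i\in S}\pi_i\|g_i-\bar g\|^2$. Completing the square gives
$$\begin{aligned}
\frac{\mathbb E\,\Phi(w')}{\Phi(w)}
&=\int Z^{1-p}\exp\Big(p\eta\langle\bar g,y\rangle-\frac{p\eta}2(\|\bar g\|^2+\mathsf v)\Big)\,d\mathsf G\\
&=\exp\Big(\frac{p\eta}2\big((p-1)\|\bar g\|^2-\mathsf v\big)\Big)\;\tilde{\mathbb E}\,Z^{1-p},
\end{aligned}\tag{5}$$
where $\tilde{\mathbb E}$ is the expectation over $y\sim\mathcal N(p\bar g,\eta^{-1}I_d)$.

Since $p>1$, Jensen's inequality gives $\tilde{\mathbb E}Z^{1-p}\ge(\tilde{\mathbb E}Z)^{1-p}$. Since $|\langle g_i,\bar g\rangle|\le U\|\bar g\|$ and $p\eta U^2=\theta$, Hoeffding's lemma gives
$$\tilde{\mathbb E}Z=\sum_iw_ie^{p\eta\langle g_i,\bar g\rangle}\le\exp\Big(\frac{p\eta}2\big(2\langle g_w,\bar g\rangle+\theta\|\bar g\|^2\big)\Big).\tag{6}$$

By (2), $\|\bar g\|\ge\epsilon/2$, so $\tau\le2\theta\|\bar g\|$. Because $\|g_w\|\le\tau$, we get $2\langle g_w,\bar g\rangle\le4\theta\|\bar g\|^2$.

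By (1), (2) and the triangle inequality in $L^2(\pi)$,
$$\sqrt{\mathsf v}\le B\|\nabla\mathcal L_S(x)\|+\frac\tau4\le B\|\bar g\|+\frac{(1+B)\tau}4\le\Big(B+\frac{(1+B)\theta}2\Big)\|\bar g\|.$$
Using $(1+B)^2\le2p$ and $\theta\le1$, we obtain $\mathsf v\le(B^2+3p\theta)\|\bar g\|^2$.

Substituting these bounds in (5) and (6) gives
$$\ln\frac{\mathbb E\,\Phi(w')}{\Phi(w)}\ge\frac{p\eta}2\,(p-1-B^2-8p\theta)\,\|\bar g\|^2\ge\frac\theta{2U^2}\cdot\frac1{2\Lambda}\cdot\frac{\epsilon^2}4=\Gamma.\qquad∎$$

*Proof of Theorem 6.1.* Lemma A.1 gives the bound on the number of rounds. In particular, a run ends almost surely.

Let $w^{(t)}$ be the weights after $t$ reweighting steps. Let $E_t$ be the event that the first $t$ recorded models all have $\|\nabla\mathcal L_S\|>\epsilon$. Put $a_t=\mathbb E[\Phi(w^{(t)})\mathbf 1_{E_t}]$.

The event $E_{t+1}$ is determined before the random draws of reweighting step $t+1$. Lemma A.2 and $\Phi\le1$ therefore give
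$$a_{t+1}\ge e^\Gamma\,\mathbb E[\Phi(w^{(t)})\mathbf 1_{E_{t+1}}]\ge e^\Gamma\big(a_t-\Pr[E_t\setminus E_{t+1}]\big).$$
Multiply by $e^{-\Gamma(t+1)}$ and sum over $0\le t<N$. Since $\Gamma N\ge p\Lambda$, this yields
$$1-\Pr[E_N]\ge a_0-e^{-\Gamma N}a_N\ge\alpha^p-e^{-p\Lambda}\ge(1-e^{-1})\alpha^p.$$
Finally, $\alpha^{1/\Lambda}\ge e^{-1}$ and $(1-e^{-1})e^{-1}>1/5$. ∎

### A.2 Proof of Theorem 6.2

Theorem 6.1 holds for each run conditionally on the earlier runs. So all runs miss a given $S_k$ with probability at most $\delta/K$, and a union bound applies. Each run takes $O(p^2\Lambda^3\kappa)$ rounds in expectation, and $p\le2(1+B^2)$. This gives (3). ∎

### A.3 Proof of Theorem 6.4

Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(t)=\min\{t,1\}$. For a closed convex set $\mathcal C$, the function $\chi(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of the distance to $\mathcal C$. It is convex, $1$-smooth and $1$-Lipschitz.

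Put $R=D\sqrt{2+B^2\Lambda}$ and add to every loss the penalty
$$P(x)=2UR\,\chi\big((\|x-x_0\|/R-1)_+\big).$$
The new losses have gradient bound $3U$ and smoothness $\beta+2U/R$. The value $\Delta$ and the left side of (1) do not change.

Fix a cluster $S$ with a minimizer $x^*$ within distance $D$ of $x_0$. Put $g=\nabla\mathcal L_S(x)$. Wherever $\nabla P(x)\neq0$, we have $\|x-x_0\|>R$, and $\nabla P(x)$ is a positive multiple of $u=(x-x_0)/\|x-x_0\|$. Convexity gives $\langle g,x-x^*\rangle\ge0$, so $\langle g,u\rangle\ge-\|g\|D/R$. Hence, for every $x$,
$$\|g+\nabla P(x)\|^2\ge(1-D^2/R^2)\|g\|^2.\tag{7}$$

Since $B^2/(1-D^2/R^2)\le B^2+1/\Lambda$, the penalized cluster is $(B',\epsilon)$-clusterable with $B'^2=B^2+1/\Lambda$. Apply Theorem 6.2 with $B'$. As $\alpha^{-1/\Lambda}\le e$, the cost is as claimed.

Suppose $\|g+\nabla P(x)\|\le\epsilon<U$. Then $\|x-x_0\|<2R$, because otherwise $\|\nabla P(x)\|=2U$. Also, (7) gives $\|g\|\le\sqrt2\,\epsilon$. By convexity,
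$$\mathcal L_S(x)-\mathcal L_S(x^*)\le\sqrt2\,\epsilon\cdot3R\le5R\epsilon.$$
Averaging over the clusters gives (4).

If $S$ is $(B,0)$-clusterable, every member has zero gradient at $x^*$. The sum in (4) then equals $\sum_i\lambda_i\min l_i$, which is the minimum of $\mathcal R$.

For the last claim we use the greedy rule of [21]. Start from $\{x_0\}$ and repeatedly add the recorded model that lowers $\mathcal R$ most. The gain from adding $K$ models together is at most the sum of their separate gains. So each step removes at least a $1/K$ fraction of the excess over the right side of (4). The initial excess is at most $\Delta$. ∎

## Appendix B: Proof of Optimality Analysis

### B.1 Construction

There are two variants.

- **Mean-square variant.** Choose $r$ with $\gamma<r<1+B^2$, and set $q=2$.
- **Uniform variant** ($B>1$). Choose $r$ with $\max\{\gamma,2\}<r<1+B^2$, and set $q=r/(r-1)\in(1,2)$.

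Let $H$ be the binary entropy function. Fix $c\in(0,1/36)$ so small that $2rH(18c)<r-\gamma$. In the uniform variant, also require $rH(18c)<r-2$.

Let $h$ be the largest integer with $h^22^h\le K$, and set
$$n=\lfloor rh\rfloor,\qquad s=2cn,\qquad L=K2^{-h}\in[h^2,2(h+1)^2],$$
$$\epsilon=n^{-4},\qquad\mu=(\epsilon/2)^{1/(q-1)}/\sqrt r,\qquad A=n\mu^{q-2}\ge n.$$
A Hamming ball of radius $9s$ in $\{\pm1\}^n$ has at most $V=2^{H(18c)n}$ points. All limits below are as $K\to\infty$. Error terms depend only on $K$ and the fixed constants $B,\gamma,r,c$.

Draw $z_1,\dots,z_K$ independently and uniformly from $\{\pm1\}^n$. We call these points *tips*. Define
$$\mathcal C_0=\{x\in[-1,1]^n:\|x\|^2\le n-s\},\qquad\mathcal C=\operatorname{conv}(\mathcal C_0\cup\{z_1,\dots,z_K\}).$$

A *type* is a pair $(I,a)$, where $I\subseteq\{1,\dots,n\}$ has size $h$ and $a\in\{\pm1\}^I$. There are $h^3$ clients of each type, all of equal weight. Their loss is
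$$l_{I,a}(x)=\psi(\|x_I-a\|)+A\,\chi(\operatorname{dist}(x,\mathcal C)).\tag{8}$$
Here $\chi$ is as in Appendix A.3, $\psi(0)=0$, and
$$\psi'(t)=\min\{\mu^{q-2}t,\ t^{q-1},\ (3\sqrt n)^{q-1}\}.$$

Both $\psi'(t)/t$ and, almost everywhere, $\psi''(t)$ lie in $[0,\mu^{q-2}]$. So the losses are convex and satisfy Assumption 4.1 with $\beta=\mu^{q-2}+A$ and $U=3\sqrt n+A$. With $x_0=0$ we have $\Delta=\psi(\sqrt h)\le3n$. These parameters do not depend on the tips, and they give property 2 of Theorem 7.1.

Say that $k$ *matches* $(I,a)$ if $(z_k)_I=a$. In that case $l_{I,a}(z_k)=0$. Let $\mathcal E$ be the event that:

- every type is matched by between $(1-h^{-1/4})L$ and $(1+h^{-1/4})L$ indices; and
- in the uniform variant, any two tips differ in at least $s$ coordinates.

By Chernoff's bound, the first condition fails with probability at most $2^{n+h+1}e^{-h^{3/2}/3}$. The second fails with probability at most $K^2V2^{-n}$. Thus $\Pr[\mathcal E]\to1$.

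On $\mathcal E$, divide the clients of each type as evenly as possible among the matching indices. This defines a partition $S_1,\dots,S_K$ and shows that $\min\mathcal R=0$. For each $I$, the set $S_k$ contains $(1+o(1))h^3/L$ clients of type $(I,(z_k)_I)$. Hence $\lambda(S_k)=(1+o(1))/K$. The law $\pi$ of $I$ within $S_k$ is within a factor $1+o(1)$ of the uniform law.

### B.2 Proof of Theorem 7.1

Write $\bar x$ for the projection of $x$ onto $\mathcal C$, and put $d_x=\|x-\bar x\|$. Let $P_I$ be the coordinate projection onto $I$.

**Lemma B.1** (Clusterability). *On $\mathcal E$, for large $K$, each $S_k$ is $(B,0)$-clusterable in the mean-square variant and uniformly $(B,\epsilon)$-clusterable in the uniform variant.*

*Proof.* Put $z=z_k$ and $v=x-z$. If $v=0$, all gradients in $S_k$ vanish, so assume $v\ne0$.

A member with index set $I$ has gradient $u_I+\nu$. The term $u_I$ is the vector of norm $\psi'(\|P_Iv\|)$ in the direction of $P_Iv$. The common term $\nu$ has norm $A\min\{d_x,1\}$ and direction $x-\bar x$. Put $\bar u=\mathbb E_\pi u_I$ and $G=\max_I\|u_I\|$. The deviations in (1) are $u_I-\bar u$, and they have norm at most $2G$.

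Since $z\in\mathcal C$, we have $\langle\nu,v\rangle\ge0$. Therefore
$$\|\nabla\mathcal L_{S_k}(x)\|\ge\langle\bar u,v\rangle/\|v\|.\tag{9}$$

*Case 1: $d_x\ge\min\{1,\|v\|/\sqrt n\}$.* We have $G\le\min\{3\sqrt n,\mu^{q-2}\|v\|\}$, so $\|\nu\|\ge G\sqrt n/3$. Thus $\|\nabla\mathcal L_{S_k}(x)\|\ge(\sqrt n/3-1)G$, and the uniform condition holds for large $n$.

In the remaining cases $d_x<\min\{1,\|v\|/\sqrt n\}$. Then $\|v\|\le2\sqrt n+1\le3\sqrt n$, and so
$$u_I=\max\{\|P_Iv\|,\mu\}^{q-2}P_Iv.$$
We will also use that $\pi(j\in I)=1/r+o(1)$ for each coordinate $j$.

*Case 2: mean-square variant.* Here $u_I=P_Iv$. So $\|\bar u-v/r\|=o(\|v\|)$ and $\mathbb E_\pi\|u_I\|^2=(1/r+o(1))\|v\|^2$. By (9),
$$\mathbb E_\pi\|u_I-\bar u\|^2\le(r-1+o(1))\|\nabla\mathcal L_{S_k}(x)\|^2.$$
This suffices because $r-1<B^2$.

*Case 3: uniform variant, $\|v\|\le\sqrt r\mu$.* Then $2G\le2(\sqrt r\mu)^{q-1}=\epsilon\le B\epsilon$.

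*Case 4: uniform variant, $\|v\|>\sqrt r\mu$.* We first show that $v$ has no large coordinate. Any point $y$ of $\mathcal C_0$ satisfies $\langle z,z-y\rangle\ge n-\sqrt{n(n-s)}\ge s/2$. On $\mathcal E$, every other tip $y$ also satisfies $\langle z,z-y\rangle\ge s/2$.

Write $\bar x=(1-t)z+ty$, where $y$ is a convex combination of such points. Then
$$\|\bar x-z\|_\infty\le2t,\qquad tc\sqrt n\le\|\bar x-z\|\le\|v\|.$$
Together with $d_x<\|v\|/\sqrt n$, this gives $\|v\|_\infty\le(1+2/c)\|v\|/\sqrt n$.

Put $t_I=r\|P_Iv\|^2/\|v\|^2\in[0,r]$. For uniform $I$, its mean is $rh/n=1+o(1)$. The coordinate indicators are negatively correlated, so its variance is at most $r^2\|v\|_\infty^2/\|v\|^2=O(1/n)$. Hence $t_I\to1$ in probability, both under the uniform law and under $\pi$.

Let $\phi=(\|v\|/\sqrt r)^{q-2}$ and $b=\phi v/r$. Define $u_I^*=\|P_Iv\|^{q-2}P_Iv$, with $u_I^*=0$ if $P_Iv=0$. Since $\mu<\|v\|/\sqrt r$, the vector $u_I$ lies on the segment from $\phi P_Iv$ to $u_I^*$. Therefore
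$$\|u_I-\phi P_Iv\|\le\phi\|v\|\,\big|t_I^{(q-1)/2}-t_I^{1/2}\big|.$$
The last factor is a continuous function of $t_I\in[0,r]$ that vanishes at $1$. Averaging, and then using (9), gives
$$\|\bar u-b\|=o(\|b\|),\qquad\|\nabla\mathcal L_{S_k}(x)\|\ge(1-o(1))\|b\|.\tag{10}$$

For every $I$, direct expansion gives
$$\frac{\|u_I^*-b\|^2}{\|b\|^2}=1+rt_I^{q-1}-2t_I^{q/2}.$$
Because $r(q-1)=q$, the derivative of the right side in $t=t_I$ is $q(t^{q-2}-t^{(q-2)/2})$. This is positive for $0<t<1$ and negative for $t>1$. The maximum is therefore attained at $t=1$ and equals $r-1$.

Thus $u_I^*$ lies in the ball of radius $\sqrt{r-1}\,\|b\|$ around $b$. So does $0$, because $r>2$. The vector $u_I$ lies on the segment from $0$ to $u_I^*$, and hence in the same ball. By (10),
$$\max_I\|u_I-\bar u\|\le(\sqrt{r-1}+o(1))\|\nabla\mathcal L_{S_k}(x)\|\le B\|\nabla\mathcal L_{S_k}(x)\|.\qquad∎$$

Let $\operatorname{sgn}(x)$ be the sign vector of $x$, with $\operatorname{sgn}(0)=1$. Let $\mathcal H(x)$ be the Hamming ball of radius $9s$ around it.

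**Lemma B.2** (A query sees only nearby tips). *For any set of tips and any $x$, the point $\bar x$ lies in*
$$\mathcal C_x=\operatorname{conv}\big(\mathcal C_0\cup\{z_k:z_k\in\mathcal H(x)\}\big).$$
*Consequently, the answer to the query $x$ is determined by the tips in $\mathcal H(x)$.*

*Proof.* Let $J=\{j:\bar x_j\operatorname{sgn}(x_j)<0\}$. We claim that $\|P_J\bar x\|^2<s$. Otherwise, setting these coordinates of $\bar x$ to zero would give a point of $\mathcal C_0$ strictly closer to $x$.

Call a tip $z$ *near* if $\|z-\bar x\|^2<4s$, and *far* otherwise. At any coordinate with $z_j\ne\operatorname{sgn}(x_j)$ we have $1\le|z_j-\bar x_j|+|(P_J\bar x)_j|$. For a near tip, the number of such coordinates is therefore at most $(\|z-\bar x\|+\|P_J\bar x\|)^2<9s$. So near tips lie in $\mathcal H(x)$.

For a far tip, the midpoint $y_z=(z+\bar x)/2$ lies in the cube, and
$$\|y_z\|^2\le n-\|z-\bar x\|^2/4\le n-s.$$
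So $y_z\in\mathcal C_0$.

Write $\bar x=(1-t)y+\sum_{z\text{ far}}t_zz$, with $y\in\mathcal C_x$, $t_z\ge0$ and $t=\sum_zt_z\le1$. Adding $t\bar x$ to both sides gives
$$(1+t)\bar x=(1-t)y+\sum_{z\text{ far}}2t_zy_z.$$
Hence $\bar x\in\mathcal C_x$. As $\mathcal C_x\subseteq\mathcal C$, the point $\bar x$ is also the projection of $x$ onto $\mathcal C_x$. All values and gradients in (8) are determined by $x$ and $\bar x$. ∎

Say that $x$ is *good* for a client if it serves the client or gives it loss below $1/(2n^2)$.

**Lemma B.3** (What one model can serve). *On $\mathcal E$, for large $K$, the following hold.*

1. *If $x$ is good for type $(I,a)$, then $a=\operatorname{sgn}(x)_I$.*
2. *If $\mathcal H(x)$ contains no tip, then $x$ is good for weight at most $2^{-h}e^{-ch}$.*

*Proof.* Suppose $x$ serves type $(I,a)$. Then $d_x<1$, since otherwise the gradient has norm at least $n-3\sqrt n$. So a matching tip, which has loss zero, is within distance $3\sqrt n$ of $x$. By convexity,
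$$l_{I,a}(x)\le30(1+B)n^{-7/2}<1/(2n^2).$$
Thus a good model always has loss below $1/(2n^2)$.

For $t\le1$ we have $\psi'(t)\ge t$ and $A\chi'(t)\ge t$. So a good model satisfies $\|x_I-a\|<1/n$ and $d_x<1/n$. This proves the first claim. It also shows that $I\subseteq W=\{j:|x_j|\ge1-1/n\}$.

If $\mathcal H(x)$ contains no tip, Lemma B.2 gives $\bar x\in\mathcal C_0$. If $x$ is good for any client, it follows that
$$|W|\le\frac{(\sqrt{n-s}+1/n)^2}{(1-1/n)^2}\le(1-c)n.$$
At most a fraction $(1-c)^h\le e^{-ch}$ of the sets $I$ lie in $W$. For each of them, only one of the $2^h$ values of $a$ is possible. ∎

*Proof of Theorem 7.1.* The family consists of the instances in $\mathcal E$. Only property 3 remains. Fix an algorithm, stopped after $T\le K^\gamma$ queries on every input. Call $k$ *exposed* if $z_k\in\mathcal H(x)$ for some query $x$.

Fix $k$. Run the algorithm with the same random seed on the losses (8), with $z_k$ omitted from the definition of $\mathcal C$. The queries of this second run are independent of $z_k$. By Lemma B.2, the two runs make the same queries up to and including the first $x$ with $z_k\in\mathcal H(x)$. Hence
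$$\Pr[k\text{ is exposed}]\le TV2^{-n}.$$

Now work on $\mathcal E$ and split the returned models into two classes.

First, take those for which $\mathcal H(x)$ contains no tip. By Lemma B.3, together they are good for weight at most
$$K^{1+c}2^{-h}e^{-ch}=L^{1+c}(2/e)^{ch}=o(1).$$

For every other returned model, $\operatorname{sgn}(x)$ lies within Hamming distance $9s$ of an exposed tip, because returned models count as queries. Each exposed tip accounts for at most $V$ sign vectors. By Lemma B.3, all models with a given sign vector are together good for weight at most $2^{-h}$. The expected contribution of this class is therefore at most
$$K\cdot TV2^{-n}\cdot V2^{-h}\le2^{(\gamma+2rH(18c)-r+o(1))h}=o(1).$$

Since $\Pr[\mathcal E]\to1$, some instance in $\mathcal E$ has expected good weight $o(1)$. ∎

**Remark B.4** (Removing the floor). In the uniform variant, only Case 3 uses the floor $\epsilon$. To remove it, add to every loss the nonconvex term $\omega(\min_k\|x-z_k\|)$, where $\omega(0)=0$ and $\omega'(t)=A\min\{t,(2\sqrt r\mu-t)_+\}$. This term is nonnegative and $A$-smooth, and its gradient has norm $O(n^{-3})$. It does not change the deviations $u_I-\bar u$. The proof changes as follows.

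- In Case 3 its gradient is $Av$. Hence $\|\nabla\mathcal L_{S_k}\|\ge A\|v\|\ge nG$, and no floor is needed.
- Elsewhere near $z_k$, its gradient is a nonnegative multiple of $v$. Adding it to $\nu$ preserves (9) and does not decrease $\|\nu\|$.
- Near another tip, $\|v\|\ge1$. The lower bounds on $\|\nabla\mathcal L_{S_k}\|$ in Cases 1 and 4 are then $\Omega(1)$, so they change by a factor $1-o(1)$.
- The term equals a fixed constant unless $\operatorname{sgn}(x)$ is a tip. So the conclusion of Lemma B.2 still holds.
- At a serving model, the convex part (8) has gradient $O(n^{-3})$, and hence value $O(n^{-5/2})$. So Lemma B.3 still holds.

The lower bound therefore also holds for uniformly $(B,0)$-clusterable partitions with smooth nonconvex losses, for every $B>1$.

### B.3 Proof of Theorem 7.2

*Upper bound $1+B^2$.* Apply Theorem 6.2 with $\alpha=1/(2K)$ and $\delta=1/6$. Stop if the number of rounds exceeds six times its expectation bound. With probability at least $2/3$, every cluster has a recorded $\epsilon$-stationary point.

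At such a point, (1) gives $\sum_{i\in S}\pi_i\|\nabla l_i\|^2\le(1+B^2)\epsilon^2$. By Markov's inequality, the point serves at least $99\%$ of its cluster's weight. So some $K$ recorded models serve weight at least $0.99$.

Choose $K$ recorded models greedily. Each choice closes at least a $1/K$ fraction of the remaining gap to $0.99$. The chosen models serve weight at least $0.99(1-e^{-1})>1/2$. Hence $\mathfrak e_{\rm unif}(B)\le\mathfrak e(B)\le1+B^2$.

*Upper bound $1$ in the uniform case with $B<1$.* Draw $J\sim\lambda$. Run gradient descent with step $1/\beta$ on $l_J$ until $\|\nabla l_J\|\le(1-B)\epsilon$. This takes at most $1+2\beta\Delta/((1-B)\epsilon)^2$ queries in expectation.

Let $S$ be the cluster of $J$. If $\|\nabla\mathcal L_S\|>\epsilon$ at the endpoint, then $\|\nabla l_J\|\ge(1-B)\|\nabla\mathcal L_S\|>(1-B)\epsilon$, a contradiction. After $\lceil2K\ln(6K)\rceil$ draws, every cluster has been hit with probability at least $5/6$. Truncate and select as above.

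*Lower bound $1$.* Take $K$ singleton clusters of equal weight with losses $\chi(\|x-e_k\|)$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Take $x_0=0$ and $\epsilon=1/(20(1+B))$. Then $\kappa$ does not depend on $K$, and no model serves two clients. So at least $K/2$ models must be returned.

*Lower bound $1+B^2$.* Let $B>0$, or $B>1$ in the uniform case. Suppose an algorithm meets Definition 4.4 with exponent $\gamma_0<1+B^2$. Choose $\gamma$ with $\max\{1,\gamma_0\}<\gamma<1+B^2$.

On the instances of Theorem 7.1, $\kappa$ is polylogarithmic in $K$. So for large $K$ the algorithm makes at most $K^\gamma$ queries. It serves expected weight at least $1/3$ on every such instance, which contradicts Theorem 7.1. ∎
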